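Claude

*Autonomous unpublished manuscript*

NOTE

# A SHORT PROOF THAT CROSS-VALIDATION SMOOTHS OUT INDEPENDENT IRRELEVANT REGRESSORS

*Abstract*—Hall, Li, and Racine (2007) determined the limits of cross-validated smoothing parameters in kernel regression with continuous and discrete regressors, when the irrelevant regressors are independent of the response and of the relevant ones. We give a short, complete proof under their moment, smoothness, kernel, and identification conditions, with the criterion taken to be infinite where it is undefined. A counting argument bounds the leave-one-out weight matrix for every sample and every bandwidth. No U-statistic decomposition is then needed.

## I. Introduction and Background

A kernel estimator ignores a regressor whose smoothing parameter sits at the top of its range. Hall, Li, and Racine (2007), hereafter HLR, showed that least squares cross-validation finds this setting for the irrelevant regressors, while giving the relevant ones their asymptotically optimal smoothing parameters. Their published argument splits the criterion into three sums and replaces the random denominators in each. It then applies Hoeffding decompositions to six U-statistics, three of them of third order, and bounds the components one by one. It is a sketch, with details left to a manuscript that we have not seen. We know of no other proof.

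The proof below keeps the denominators and conditions on the regressors. The criterion is then a quadratic polynomial in the errors, whose coefficients are controlled by a deterministic lemma. One moment inequality removes the errors, and only averages of independent variables remain.

Several ingredients are borrowed. Conditioning on the design and applying Whittle's (1960) inequality is the method of Li (1987) and Andrews (1991) for discrete families of linear smoothers. The counting lemma is a sample version of the covering argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Bounded differences were applied to absolute errors of kernel estimators by Devroye (1991). Reduction to a fine grid is familiar from Härdle and Marron (1985), and the variance inflation factor $R$ below is HLR's. For related results, see Hall, Racine, and Li (2004) on conditional densities, Conn and Li (2019) on rates for $K$-fold cross-validation with bounded data, Moriyama (2026) on divergent bandwidth matrices, and Schafgans and Zinde-Walsh (2026) on singular designs.

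Section II states the conditions and the theorem. Section III gives the counting lemma, and the appendix proves the theorem.

## II. Regression with Irrelevant Regressors

Let $X=(X^{\mathrm c},X^{\mathrm d})$ have $p$ continuous and $q$ discrete components. The discrete part has finite support $\mathcal S^{\mathrm d}$, and each of its components takes at least two values. Collect the first $p_1\ge1$ continuous and the first $q_1\ge0$ discrete components in $\bar X$, and the others in $\tilde X$. The response $Y$ is integrable, as the notation $E(Y|X)$ presupposes, and

$$Y=g(\bar X)+u,\qquad E(u|\bar X)=0,\qquad (\bar X,Y)\text{ is independent of }\tilde X. \tag{1}$$

The density of $X$ therefore factors as $f=\bar f\tilde f$. Put $\sigma^2(\bar x)=E(u^2|\bar X=\bar x)$. We regard $g$ and $\sigma^2$ as functions of $x$, and $\int dx$ includes summation over discrete coordinates.

For $\theta=(h,\lambda)\in(0,\infty)^p\times[0,1]^q$, normalize the product kernel as

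$$L(x,v)=\prod_{s=1}^p\frac{K\{(x^{\mathrm c}_s-v^{\mathrm c}_s)/h_s\}}{K(0)}\prod_{s=1}^q\lambda_s^{I(x^{\mathrm d}_s\ne v^{\mathrm d}_s)}.$$

Set $L_{ij}=L(X_i,X_j)$ for $j\neq i$, $L_{ii}=0$, and $D_i=\sum_jL_{ij}$. Given a weight function $0\le w\le1$, with $w_i=w(X_i)$, the cross-validation criterion is

$$CV(\theta)=\frac1n\sum_{i:\,w_i>0}w_i\Big(Y_i-\frac1{D_i}\sum_jL_{ij}Y_j\Big)^2. \tag{2}$$

The following are HLR's conditions. Let $\mathcal S^{\mathrm c}$ be the support of $w$ in the continuous coordinates, and let $\mathcal S=\mathcal S^{\mathrm c}\times\mathcal S^{\mathrm d}$. First,

$$\begin{aligned}&\text{the sample is i.i.d.; all moments of }u\text{ are finite;}\\&g,\ f,\ \sigma^2\text{ are twice continuously differentiable;}\\&w\text{ is continuous, }\mathcal S\text{ is compact, and }\inf\nolimits_{\mathcal S}f>0.\end{aligned}\tag{3}$$

Next, put $H=\prod_{s\le p_1}h_s\prod_{s>p_1}\min(h_s,1)$, and fix $0<\epsilon<1/(p+4)$ and $c_0>0$. We require that

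$$\begin{aligned}&\theta\text{ ranges over }\Theta_n=\{n^{\epsilon-1}\le H\le n^{-\epsilon},\ n^{-c_0}<h_s<n^{c_0}\text{ for all }s\};\\&K\text{ is a symmetric, compactly supported density, Hölder continuous}\\&\text{with exponent }\alpha\in(0,1],\text{ and }K(t)<K(0)\text{ for }t\ne0.\end{aligned}\tag{4}$$

In particular, $0\le L\le1$. For $x\in\mathcal S$, write $L=L(x,X)$ inside expectations and define

$$m(x)=EL,\qquad \beta(x)=\frac{E[L\{g(X)-g(x)\}]}{m(x)},\qquad V(x)=\frac{E[L^2\sigma^2(X)]}{n\,m(x)^2}.$$

By (1), the bias $\beta$ involves only the relevant smoothing parameters. The substitution $v_s^{\mathrm c}=x_s^{\mathrm c}+h_st_s$ extends it continuously to $h_s=0$. The identification condition is that

$$\int\beta^2wf\,dx=0\ \text{ if and only if }\ h_1=\dots=h_{p_1}=\lambda_1=\dots=\lambda_{q_1}=0. \tag{5}$$

Finally, let $\kappa=\int K^2$ and $\kappa_2=\int t^2K(t)\,dt$, and let subscripts on $g$ and $\bar f$ denote derivatives in $x_s^{\mathrm c}$. Define the vector $B(x)$ by

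$$B_s=\frac{\kappa_2}2\Big(g_{ss}+\frac{2g_s\bar f_s}{\bar f}\Big)\quad(s\le p_1),\qquad B_{p_1+s}=\sum_{\bar v}\{g(\bar v)-g(\bar x)\}\frac{\bar f(\bar v)}{\bar f(\bar x)}\quad(s\le q_1),$$

where $\bar v$ runs over the points that differ from $\bar x$ only in the $s$th discrete coordinate. For $z$ in the nonnegative orthant of $\mathbb R^{p_1+q_1}$, put

$$Q(z)=\int(z'B)^2wf\,dx,\qquad \Gamma=\kappa^{p_1}\int\sigma^2w\tilde f\,dx,\qquad \chi(z)=Q(z)+\frac{\Gamma}{(z_1\cdots z_{p_1})^{1/2}}.$$

This is the function in HLR's equation (10), with misprints corrected, in the variables $z=(a_1^2,\dots,a_{p_1}^2,b_1,\dots,b_{q_1})$. We assume that

$$\chi\text{ has a unique minimizer }z^0=\big((a_1^0)^2,\dots,(a_{p_1}^0)^2,b_1^0,\dots,b_{q_1}^0\big),\text{ with every }a_s^0>0. \tag{6}$$

Two points are left implicit by HLR. First, $\Theta_n$ can contain values at which (2) divides by zero. We set $CV=\infty$ there, so these values are never preferred to one at which the criterion is defined. Second, $c_0$ must allow a sequence in $\Theta_n$ with $n^{1/(p_1+4)}h_s\to a_s^0$ for $s\le p_1$, since otherwise the conclusion is impossible. Any $c_0>1/(p_1+4)$ does so.

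**Theorem 2.1** (Hall, Li, & Racine, 2007). *Assume (1) and (3)–(6), with the two conventions just stated. Let $\hat\theta=(\hat h,\hat\lambda)$ minimize $CV$ over $\Theta_n$, or merely come within $1/n$ of the infimum. Then, in probability,*

$$n^{1/(p_1+4)}\hat h_s\to a_s^0\quad(1\le s\le p_1),\qquad \hat h_s\to\infty\quad(p_1<s\le p),$$

$$n^{2/(p_1+4)}\hat\lambda_s\to b_s^0\quad(1\le s\le q_1),\qquad \hat\lambda_s\to1\quad(q_1<s\le q).$$

The appendix shows that, when the relevant bandwidths are bounded, $CV$ behaves like a term free of $\theta$ plus

$$M(\theta)=\int(\beta^2+V)wf\,dx,$$

and then minimizes $M$. Step (v) rules out large relevant bandwidths. They need their own argument because $H$ then overstates the probability of a kernel window, and because $g(X)$ need not have a second moment.

## III. Finite-Sample Behavior of the Weights

From now on, $c$ and $C$ denote positive constants that do not depend on $n$, $x$, or $\theta$. Choose $r_0,r_1>0$ so that $K\ge K(0)/2$ on $[-r_0,r_0]$ and $K=0$ outside $[-r_1,r_1]$. The *window* of $x$ is the set of $v$ with $|v_s^{\mathrm c}-x_s^{\mathrm c}|\le r_1h_s$ for all $s$. Write $\vee$ for maximum, and put

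$$\nu=\prod_{s=1}^p\min(h_s,1),\qquad W_{ij}=\frac{L_{ij}}{1\vee D_i},\qquad d_i=\sum_jW_{ij}=\min(D_i,1).$$

**Lemma 3.1.** *For a kernel as in (4), compact $\mathcal S$, every sample, and every $\theta$,*

$$\max_j\sum_iW_{ij}\le C,\qquad \sum_i\frac{w_i}{1\vee D_i}\le\frac C\nu.$$

*Consequently the operator norm of $W=(W_{ij})$ is bounded by a constant.*

*Proof.* Tile $\mathbb R^p\times\mathcal S^{\mathrm d}$ by cells with sides $r_0h_s$ and a single discrete value. Two observations in the same cell have $L_{ij}\ge2^{-p}$. If a cell holds $N$ observations, each of them thus has $1\vee D_i\ge2^{-p-1}N$, so the sum of $1/(1\vee D_i)$ over the cell is at most $2^{p+1}$. The window of $X_j$ meets at most $C$ cells, and $\mathcal S$ meets at most $C/\nu$ cells. This gives both bounds. Since $d_i\le1$, Cauchy–Schwarz gives $\|Wy\|^2\le\sum_{i,j}W_{ij}y_j^2\le C\|y\|^2$. ∎

## APPENDIX

### PROOF OF THEOREM 2.1

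We abbreviate "with probability tending to 1" to w.h.p., and write $g_i=g(X_i)$ and $\sigma_i^2=\sigma^2(X_i)$. Three standard inequalities are used.

- *Whittle (1960).* Let $\xi_j$ be independent with mean 0 and $E|\xi_j|^{2k}\le\gamma^{2k}$, where $k\ge2$. For any vector $t$ and matrix $A$, with $\|\cdot\|_F$ the Frobenius norm,
$$E|t'\xi|^k\le C_k\gamma^k\|t\|^k,\qquad E|\xi'A\xi-E\xi'A\xi|^k\le C_k\gamma^{2k}\|A\|_F^k.$$
- *Bernstein.* An average of $N$ i.i.d. variables, bounded by $b$ in absolute value and with variance at most $v$, is within $C\{(vt/N)^{1/2}+bt/N\}$ of its mean with probability at least $1-2e^{-t}$.
- *McDiarmid (1989).* If replacing one of $n$ independent arguments changes $Z$ by at most $b$, then $P(Z\le EZ-t)\le\exp\{-2t^2/(nb^2)\}$.

**Step (i): Preparations.** Let $\pi(x)$ be the probability of the window of $x$. Then

$$c\nu\le m(x)\le\pi(x)\quad(x\in\mathcal S),\qquad \int_{\mathcal S}\pi\,dx\le C\nu. \tag{A1}$$

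The lower bound holds because $f\ge c$ near $\mathcal S$, while $L(x,\cdot)\ge2^{-p}$ on a box about $x$ with sides $c\min(h_s,1)$. The integral bound follows from Fubini's theorem, since every window meets $\mathcal S$ in volume at most $C\nu$.

If $|N|\le TD$ and $t\ge0$, subtracting the two fractions gives

$$\Big|\frac N{t\vee D}-\frac{N'}{t\vee D'}\Big|\le\frac{|N-N'|+T|D-D'|}{t\vee D'}, \tag{A2}$$

whenever the denominators are positive. We use this with $t=0$ and $t=1$.

Condition (6) implies that

$$\Gamma>0,\qquad Q(z)\ge c\|z\|^2\quad\text{for }z\ge0. \tag{A3}$$

Indeed, if $\Gamma=0$ then $\chi(z^0/2)\le\chi(z^0)$. If $Q(z)=0$ for a nonzero $z\ge0$, then $\chi(z^0+z)\le\chi(z^0)$. Either contradicts uniqueness, and the bound on $Q$ follows by homogeneity and compactness.

Define the benchmark $\theta^*$ by taking $n^{1/(p_1+4)}h_s\to a_s^0$ (within the range allowed by $c_0$) and $\lambda_s=n^{-2/(p_1+4)}b_s^0$ for the relevant regressors. For the others take $h_s=n^{c_0/2}$ and $\lambda_s=1$. Since $\epsilon<1/(p+4)$, we have $\theta^*\in\Theta_n$ for large $n$.

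Now put

$$CV_0(\theta)=\frac1n\sum_iw_i\Big\{\sum_jW_{ij}(Y_i-Y_j)\Big\}^2,\qquad \Phi(\theta)=CV_0(\theta)-\frac1n\sum_iw_iu_i^2.$$

The inner sum is $d_i$ times the $i$th residual in (2). Hence $CV_0\le CV$, with equality if $D_i\ge1$ whenever $w_i>0$.

Fix an integer $J\ge c_0+7/\alpha$, and let $\theta'$ be $\theta\in\Theta_n$ with each coordinate rounded up to a multiple of $n^{-J}$. Rounding changes $L$ by at most $Cn^{\alpha(c_0-J)}\le Cn^{-7}$. Integrability gives $\max_i|Y_i|\le n^2$ w.h.p., and then by (A2) rounding changes $CV_0$ by at most $Cn^5n^{-7}$. Thus, w.h.p.,

$$CV(\theta)\ge CV_0(\theta')-1/n\quad\text{for all }\theta\in\Theta_n. \tag{A4}$$

Let the grid $\mathcal G$ consist of $\theta^*$ and all the rounded points. It has at most $n^C$ elements, and $n^{\epsilon-1}\le H\le2^pn^{-\epsilon}$ on it.

**Step (ii): Averaging over the errors.** Define

$$\hat\beta_i=\sum_jW_{ij}(g_j-g_i),\qquad \hat V_i=\sum_jW_{ij}^2\sigma_j^2-(1-d_i^2)\sigma_i^2.$$

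We show that w.h.p., for all $\theta\in\mathcal G$,

$$\Big|n\Phi-\sum_iw_i(\hat\beta_i^2+\hat V_i)\Big|\le Cn^{\epsilon/4}\Big\{\Big(\sum_iw_i\hat\beta_i^2\Big)^{1/2}+\nu^{-1/2}\Big\}. \tag{A5}$$

Let $\Omega=\operatorname{diag}(w_i^{1/2})$ and $U=\Omega\{\operatorname{diag}(d_i)-W\}$. Writing $\mathbf g=(g_i)$ and $\mathbf u=(u_i)$, we have

$$n\Phi=\|U\mathbf g\|^2+2(U'U\mathbf g)'\mathbf u+\mathbf u'(U'U-\Omega^2)\mathbf u.$$

Given the regressors, the $u_j$ are independent with means 0 and variances $\sigma_j^2$. The first term equals $\sum w_i\hat\beta_i^2$. Because $W_{ii}=0$, the last has conditional mean $\sum w_i\hat V_i$. By lemma 3.1, $\|U\|\le C$ and

$$\|U-\Omega\|_F^2=\sum_iw_i\Big\{(1-d_i)^2+\sum_jW_{ij}^2\Big\}\le\sum_i\frac{2w_i}{1\vee D_i}\le\frac C\nu.$$

Since $U'U-\Omega^2=U'(U-\Omega)+(U-\Omega)'\Omega$, it follows that

$$\|U'U\mathbf g\|\le C\|U\mathbf g\|,\qquad \|U'U-\Omega^2\|_F\le C\nu^{-1/2}.$$

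Let $\delta=\epsilon/12$ and take $k$ large. By Markov's inequality, $\max_jE(|u_j|^{2k}|X_j)\le n^{2k\delta}$ except with probability $O(n^{1-2k\delta})$. On this event apply Whittle's inequality conditionally, with $\gamma=n^\delta$. It shows that (A5) fails at a given $\theta$ with conditional probability at most $C_kn^{-k\delta}$. A union bound over $\mathcal G$ proves (A5).

**Step (iii): The function $M$.** Fix $h_0\ge1$, and call $\theta$ *moderate* if $h_s\le h_0$ for all $s\le p_1$. Steps (iii) and (iv) concern moderate $\theta$, and their constants may depend on $h_0$. Put

$$z=(h_1^2,\dots,h_{p_1}^2,\lambda_1,\dots,\lambda_{q_1}),\qquad \tau=\sum_sz_s,\qquad \bar h=h_1\cdots h_{p_1},\qquad \rho=\tau^2+\frac1{n\nu}.$$

Factor $L=\bar L\tilde L$ into its relevant and irrelevant parts, which are independent, and let $\omega=\bar h/K(0)^{p_1}$. Substitute $v_s^{\mathrm c}=x_s^{\mathrm c}+h_st_s$ and use Taylor's formula and the symmetry of $K$. Points that differ from $\bar x$ in two or more discrete coordinates carry weight $O(\tau^2)$. Uniformly on $\mathcal S$ as $\tau\to0$, we obtain

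$$\begin{aligned}E\bar L&=\omega\{\bar f+o(1)\},& E[\bar L\{g(X)-g(x)\}]&=\omega\{\bar f\,z'B+o(\tau)\},\\ E[\bar L^2\sigma^2(X)]&=\omega^2\bar h^{-1}\{\kappa^{p_1}\sigma^2\bar f+o(1)\},& E[\bar L\{g(X)-g(x)\}^2]&=O(\omega\tau).\end{aligned}$$

For moderate $\theta$, the functions $g$ and $\sigma^2$ are uniformly bounded on the windows of points of $\mathcal S$. So, whether or not $\tau$ is small,

$$|\beta|\le C\tau,\qquad E[L\{g(X)-g(x)\}^2]\le C\tau m,\qquad V\le C/(n\nu). \tag{A6}$$

Let $R(x)=E\tilde L^2/(E\tilde L)^2\ge1$. As $\tau\to0$, the expansions give

$$\beta=z'B+o(\tau),\qquad V=\frac R{n\bar h}\Big\{\frac{\kappa^{p_1}\sigma^2}{\bar f}+o(1)\Big\}.$$

Here $R/\bar h\le1/(\bar hE\tilde L)\le C/m\le C/\nu$. Therefore, uniformly in the irrelevant parameters,

$$M=Q(z)+\frac{\Gamma+\Delta}{n\bar h}+o(\rho),\qquad \Delta=\kappa^{p_1}\int(R-1)\sigma^2w\tilde f\,dx\ge0. \tag{A7}$$

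We also have, for all moderate $\theta$,

$$M\ge c\rho. \tag{A8}$$

Indeed, $\int\beta^2wf\,dx\ge c\tau^2$ follows from (A3) when $\tau$ is small, and from (5) and compactness otherwise. Since $\Gamma>0$, there is a closed box $G$, at a single discrete value, near which $\sigma^2$, $w$, and $f$ are bounded away from 0. On $G$ we have $E[L^2\sigma^2(X)]\ge c\nu$, by the argument for (A1). Jensen's inequality and (A1) now give

$$\int Vwf\,dx\ge\frac{c\nu}n\int_Gm^{-2}dx\ge\frac{c\nu}n\Big(\int_Gm\,dx\Big)^{-2}\ge\frac c{n\nu}.$$

**Step (iv): Averaging over the regressors.** For moderate grid points, $\nu\le H\le h_0^{p_1}\nu$, so $cn^{\epsilon-1}\le\nu\le Cn^{-\epsilon}$. Put $\ell=(\log n)/(n\nu)$. Then $\ell\to0$, $\ell=o(\rho^{1/2})$, and $\tau\ell=o(\rho)$, all uniformly.

Condition on $X_i$ and apply Bernstein's inequality with $t=C\log n$, using (A1) and (A6). By a union bound, w.h.p., for all moderate grid points and all $i$ with $w_i>0$,

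$$\begin{aligned}\frac1{(n-1)m}\sum_jL_{ij}&=1+O(\ell^{1/2}),\\ \frac1{(n-1)m}\sum_jL_{ij}(g_j-g_i)&=\beta+O\{(\tau\ell)^{1/2}+\ell\},\\ \frac1{(n-1)m}\sum_jL_{ij}^2\sigma_j^2&=nmV+O(\ell^{1/2}),\end{aligned}$$

where $m$, $\beta$, and $V$ are evaluated at $X_i$. The first line gives $D_i\ge1$. Dividing the other two by the first and by its square, respectively, gives

$$\hat\beta_i=\beta(X_i)+o(\rho^{1/2}),\qquad \hat V_i=V(X_i)+o(\rho).$$

The variables $w_i(\beta^2+V)(X_i)$ are i.i.d., have mean $M$, and are bounded by $C\rho$. A second use of Bernstein's inequality therefore gives $n^{-1}\sum w_i(\hat\beta_i^2+\hat V_i)=M+o(\rho)$, w.h.p. and uniformly.

The right side of (A5) is now at most $Cn^{\epsilon/4}(n\rho)^{1/2}$. This is $o(n\rho)$, because $n\rho\ge1/\nu\ge cn^\epsilon$. In view of (A8), there is a nonrandom $\eta_n\to0$ such that, w.h.p.,

$$CV=CV_0\quad\text{and}\quad|\Phi-M|\le\eta_nM\quad\text{at every moderate grid point.} \tag{A9}$$

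**Step (v): Large relevant bandwidths.** We find $h_0$ and $\eta>0$ such that, w.h.p., for all $\theta\in\Theta_n$,

$$\theta'\text{ not moderate}\quad\Longrightarrow\quad CV(\theta)=\infty\ \text{ or }\ \Phi(\theta')\ge\eta^2/2. \tag{A10}$$

First consider grid points with $n\nu\le(\log n)^{1/2}$. Let $Z$ count the observations that have $w_i>0$ and no other observation in their window. Jensen's inequality and (A1) give

$$EZ=nE[I\{w(X)>0\}\{1-\pi(X)\}^{n-1}]\ge cn(1-C\nu)^{n-1}\ge cn^{3/4}.$$

Inserting an observation changes $Z$ by at most $2^p$. This is because its window is a union of $2^p$ boxes, and two points of one box lie in each other's windows. McDiarmid's inequality gives $P(Z=0)\le\exp(-cn^{1/2})$. Rounding only enlarges windows, so w.h.p. $CV(\theta)=\infty$ whenever $\theta'$ is such a grid point.

Now consider grid points with $n\nu>(\log n)^{1/2}$ and $h_s>h_0$ for some $s\le p_1$. We show that the bias is large there. By (A3), $g_s$ is not identically zero on the open set $\{w>0\}$. Hence there are a box $G_s$ and a fixed shift $x\mapsto x^+$ along the $s$th axis such that $w(x)$, $w(x^+)$, and $|g(x^+)-g(x)|$ are all at least $c$ on $G_s$.

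Let $\psi$ be $g$ clipped to $[-T,T]$, where $T\ge\sup_{\mathcal S}|g|$. Define $\beta^\psi$ and $\hat\beta_i^\psi$ with $\psi$ in place of $g$, and put $\mu=E[L\psi(X)]/m$, so that $\beta^\psi=\mu-g$ on $\mathcal S$. The difference $L(x^+,\cdot)-L(x,\cdot)$ is at most $Ch_0^{-\alpha}$ in absolute value and vanishes outside the two windows. By (A1) and (A2),

$$|\mu(x^+)-\mu(x)|\le CTh_0^{-\alpha}\{\pi(x)+\pi(x^+)\}/\nu.$$

Integrating over $G_s$ and using (A1) again, we get

$$\int|\beta^\psi|wf\,dx\ge c\int_{G_s}|\beta^\psi(x^+)-\beta^\psi(x)|\,dx\ge4\eta-CTh_0^{-\alpha},$$

where $\eta>0$ and $C$ depend on neither $T$ nor $h_0$.

To pass to the sample, condition on $X_i\in\mathcal S$. In (A2), take $N/(1\vee D)=\hat\beta_i^\psi$, and let $N'$ and $D'=(n-1)m\ge1$ be the conditional means of $N$ and $D$. Their conditional variances are at most $4T^2D'$ and $D'$, so the conditional mean of $|\hat\beta_i^\psi-\beta^\psi(X_i)|$ is at most $4T/\sqrt{D'}=o(1)$.

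Also, by (A2) and lemma 3.1, inserting observation $j$ changes $\sum w_i|\hat\beta_i^\psi|$ by at most $2T+4T\sum_iW_{ij}\le CT$. McDiarmid's inequality and a union bound thus give, w.h.p. at all the grid points in question,

$$\frac1n\sum_iw_i|\hat\beta_i^\psi|\ge4\eta-CTh_0^{-\alpha}-o(1).$$

Finally, lemma 3.1 and the law of large numbers give, uniformly in $\theta$,

$$\frac1n\sum_iw_i|\hat\beta_i-\hat\beta_i^\psi|\le\frac Cn\sum_j|g_j-\psi(X_j)|=CE|g(X)-\psi(X)|+o_p(1).$$

Choose $T$ so that $CE|g(X)-\psi(X)|<\eta$, and then $h_0$ so that $CTh_0^{-\alpha}<\eta$. W.h.p. $n^{-1}\sum w_i|\hat\beta_i|\ge\eta$, and hence $n^{-1}\sum w_i\hat\beta_i^2\ge\eta^2$. Lemma 3.1 also gives $n^{-1}\sum w_i\hat V_i\ge-C/(n\nu)=o(1)$. Now (A10) follows from (A5).

**Step (vi): Conclusion.** Put $\zeta=n^{2/(p_1+4)}z$. By (A7) and (A8), along any sequence with $\tau\to0$,

$$n^{4/(p_1+4)}M=\{1+o(1)\}\Big\{\chi(\zeta)+\frac\Delta{(\zeta_1\cdots\zeta_{p_1})^{1/2}}\Big\}. \tag{A11}$$

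At $\theta^*$ we have $\zeta\to z^0$. Also $\tilde L\to1$ and $R\le C$, so $\Delta\to0$ by dominated convergence. Hence $n^{4/(p_1+4)}M(\theta^*)\to\chi(z^0)$.

By (A4) and (A9), w.h.p. $CV(\hat\theta)$ is finite and

$$\Phi(\hat\theta')\le\Phi(\theta^*)+2/n\le(1+\eta_n)M(\theta^*)+2/n.$$

Then (A10) shows that $\hat\theta'$ is moderate. By (A9), it lies w.h.p. in a nonrandom set of moderate points on which

$$n^{4/(p_1+4)}M\le\chi(z^0)+o(1).$$

Rounding moves each coordinate by at most $1/n$. It therefore suffices to prove the four limits along an arbitrary sequence drawn from these sets.

Along such a sequence $\tau\to0$, by (A8). Since $\chi\ge\chi(z^0)$ and $\Delta\ge0$, (A11) forces $\chi(\zeta)\to\chi(z^0)$. By (A3), the sublevel sets of $\chi$ are compact subsets of $(0,\infty)^{p_1}\times[0,\infty)^{q_1}$, so (6) gives $\zeta\to z^0$. These are the two limits for the relevant regressors. Returning to (A11), we get $\Delta\to0$, and so $\int_G(R-1)\,dx\to0$.

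Any subsequence now has a further subsequence along which $R(x)\to1$ at some $x\in G$, the irrelevant $h_s$ converge in $[0,\infty]$, and the irrelevant $\lambda_s$ converge in $[0,1]$. No such $h_s$ can tend to 0, for then Cauchy–Schwarz would give

$$R(x)\ge1/P(|X_s^{\mathrm c}-x_s^{\mathrm c}|\le r_1h_s)\to\infty.$$

So $\tilde L(x,\cdot)$ converges boundedly to a continuous function $\tilde L_\infty$. This function equals 1 at $\tilde x$, a point in the support of $\tilde X$, and thus has positive mean. Since $R(x)\to1$, its variance is 0, so $\tilde L_\infty(\tilde X)=1$ almost surely.

Every factor of $\tilde L_\infty$ lies in $[0,1]$, so every factor equals 1 almost surely. Each component of $\tilde X$ differs from the corresponding component of $\tilde x$ with positive probability, and $K(t)<K(0)$ for $t\ne0$. Hence the limits are $h_s=\infty$ for $s>p_1$ and $\lambda_s=1$ for $s>q_1$. ∎
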